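# Nontrivial smooth confidence bands are never exact, but a smooth estimator is minimax among distribution functions

Claude

*Autonomous unpublished manuscript*

Two questions about smoothing the empirical cumulative distribution function (cdf) are answered for every sample size $n$. First, suppose that a simultaneous confidence band has differentiable or locally Lipschitz edges and the same coverage probability under all cdfs with a positive smooth density. It is shown that, almost surely, such a band covers the true cdf only when it covers every cdf. Arbitrary data-driven and randomised constructions are allowed. A kernel band whose bandwidth is at most the smallest spacing nevertheless falls short of a fixed nominal level by at most $O(n^{-3/2}\log n)$, uniformly over continuous cdfs. Second, for the loss $\int(\hat F-F)^2\,dF$, the minimax risk over all continuous $F$, among estimators that are themselves cdfs, is shown to equal $1/\{6(n+2)\}+1/\{(n+1)(n+2)^2\}$. It is attained by an explicit infinitely differentiable cdf, which has smaller risk than the empirical cdf for every $n$ and every continuous $F$. For continuous estimators that need not be cdfs, the second term is halved.

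**Keywords:** confidence band; distribution-free inference; kernel; minimax risk; spacings

**AMS Subject Classifications:** 62G15; 62G05; 62C20; 62G30

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous cdf $F$, with order statistics $X_{(1)}<\dots<X_{(n)}$ and empirical cdf $F_n$. For an estimator $G$ of $F$, write

$$D_n(G)=\sup_{x\in\mathbb R}|G(x)-F(x)|,\qquad \mathrm{MISE}_F(G)=E_F\int\{G(x)-F(x)\}^2\,dF(x).\tag{1}$$

Neither the law of $D_n(F_n)$ nor the risk $\mathrm{MISE}_F(F_n)=1/(6n)$ depends on $F$. In particular, if $d_{n,\alpha}$ is the $(1-\alpha)$-quantile of $D_n(F_n)$, the Kolmogorov band $F_n\pm d_{n,\alpha}$ is *exact*: its coverage is $1-\alpha$ for every continuous $F$.

The jumps of $F_n$ can be removed by the kernel estimator (Yamato 1973)

$$\hat F_h(x)=n^{-1}\sum_{i=1}^n\int_{-\infty}^{(x-X_i)/h}K(u)\,du.\tag{2}$$

Wang, Cheng and Yang (2013) proved that $\sup|\hat F_h-F_n|=o_p(n^{-1/2})$ when $F$ is Hölder continuous and $h$ is small enough. They deduced a smooth band with asymptotically correct coverage, and left open how to choose $h$ for the best coverage. Their simulations show that both finite-sample guarantees of $F_n$ can be lost. For exponential data with $n=1000$, a plug-in bandwidth gave coverage $0.05$ at nominal level $0.80$ and raised the MISE by 17%. A much smaller bandwidth gave mostly conservative bands. We ask whether *any* smooth procedure can keep these two guarantees.

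For bands, the finite-sample results known to us are inequalities. Zieliński (2007) tied the bandwidth to the smallest spacing, which keeps $\hat F_h$ within $1/(2n)$ of $F_n$. Adell, Alcalá and Sangüesa (2026) gave explicit bands under continuity conditions on $F$. The standard exact bands, including those of Dümbgen and Wellner (2023), are step functions. Robbins (1944) characterised distribution-free tolerance limits, and Birnbaum and Rubin (1954) characterised symmetric statistics with a stronger distribution-free property. Neither result excludes a smooth band that is exact at a given level. We show that every exact band with differentiable or locally Lipschitz edges is trivial. Hence no bandwidth rule and no calibration of the width can make the kernel band exact.

For the MISE, kernel estimators improve on $F_n$ when $F$ is smooth and $n$ is large (Reiss 1981; Liu and Yang 2008). Read (1972) obtained an improvement by a continuous estimator for given $F$ and large $n$, and for all $n$ when $F$ is uniform. The minimax risk over all continuous $F$ is $1/\{6(n+2)\}$, attained by $(nF_n+1)/(n+2)$ (Aggarwal 1955; Yu 1992). That estimator is neither continuous nor a cdf, and the same is true of its improvement by Brown (1988). We find the exact minimax risk under each of these two constraints. Once the estimator is required to be a cdf, infinite differentiability costs nothing more.

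Section 2 states the results. Section 3 constructs the minimax estimators, and Section 4 gives numerical values. The proofs are in the appendix.

## 2. Main results

Let $\mathcal F_c$ be the set of continuous cdfs, and $\mathcal F_\infty$ the set of cdfs with a positive, infinitely differentiable density. An estimator, or an edge of a band, is a real-valued jointly measurable function of $x$, the sample, and an independent auxiliary random variable whose law does not depend on $F$. No symmetry, equivariance or continuity in the sample is assumed.

A band $[L,U]$ *covers* $F$ if $L(x)\le F(x)\le U(x)$ for all $x$. It is *vacuous* if $L\le0$ and $U\ge1$ everywhere. We use two conditions.

**(C1)** *For almost every sample and value of the auxiliary variable, each edge $g\in\{L,U\}$ satisfies*
$$\limsup_{z\to y}\frac{|g(z)-g(y)|}{|z-y|}<\infty\quad\text{for every }y\in\mathbb R.$$

**(C2)** *The kernel $K$ is an even, continuous probability density that vanishes outside $[-1,1]$.*

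Condition (C1) holds for differentiable edges and for locally Lipschitz edges. It puts no bound on their slopes.

**THEOREM 2.1** *Let $n\ge1$ and $\alpha\in(0,1)$. If a band satisfies* (C1) *and*
$$P_F\{[L,U]\text{ covers }F\}=1-\alpha\quad\text{for all }F\in\mathcal F_\infty,$$
*then $P_F\{[L,U]\text{ is vacuous}\}=1-\alpha$ for all $F\in\mathcal F_\infty$.*

A band $\hat F_h\pm d$ with $d<1$ satisfies (C1) and is never vacuous. This gives the following corollary.

**COROLLARY 2.2** *Assume* (C2). *Let $\hat h>0$ and $\hat d<1$ be any statistics, possibly randomised. For no $n\ge1$ and $\alpha\in(0,1)$ does $P_F\{D_n(\hat F_{\hat h})\le\hat d\}=1-\alpha$ hold for all $F\in\mathcal F_\infty$.*

Theorem 2.1 cannot be proved by showing that exact bands are based on ranks, because they need not be. For example, let $Z$ be standard normal and $V$ uniform on $(0,1)$, independent of each other and of the data. The statement $F(X_1+Z)\ge V$ defines a band with coverage $1/2$ under every continuous $F$. Our proof instead adds a fine random ripple to $F$. A smooth edge loses coverage at first order in the size of the ripple. Only close pairs of observations could compensate for this, and their effect averages to zero over scales.

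We do not know whether continuity alone can replace (C1). If a fixed-width band is to be exact at all widths, no regularity is needed, and a jump almost as large as those of $F_n$ is forced.

**THEOREM 2.3** *Let $G$ be an estimator whose values are cdfs. If the law of $D_n(G)$ is the same for all $F\in\mathcal F_c$, then under every absolutely continuous $F$, the estimator almost surely has a jump of size at least $1/(n+1)$.*

Although exactness is impossible, the shortfall in coverage can be made very small without any smoothness assumption on $F$.

**THEOREM 2.4** *Assume* (C2), *let $n\ge2$, and let $\hat h$ be any statistic with $0<\hat h\le\min_i\{X_{(i+1)}-X_{(i)}\}$. For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*
$$\inf_{F\in\mathcal F_c}P_F\{D_n(\hat F_{\hat h})\le d_{n,\alpha}\}\ge1-\alpha-C_\alpha n^{-3/2}\log n.$$

The bandwidth is of the type proposed by Zieliński (2007). The bound $\sup|\hat F_{\hat h}-F_n|\le1/(2n)$ alone gives a shortfall of order $n^{-1/2}$. We do not claim that the rate in Theorem 2.4 is sharp.

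For the MISE, the cost of each constraint can be found exactly. Put
$$\gamma_n=\frac1{(n+1)(n+2)^2}.$$

**THEOREM 2.5** *Let $n\ge1$.*

(a) *Among estimators that are continuous in $x$,*
$$\min_G\sup_{F\in\mathcal F_c}\mathrm{MISE}_F(G)=\frac1{6(n+2)}+\frac{\gamma_n}2.$$
*The minimum is attained by the nondecreasing, infinitely differentiable estimator $\tilde F_1$ of Section 3.*

(b) *Among estimators whose values are cdfs, with or without jumps,*
$$\min_G\sup_{F\in\mathcal F_c}\mathrm{MISE}_F(G)=\frac1{6(n+2)}+\gamma_n.$$
*The minimum is attained by the estimator $\tilde F_2$ of Section 3, which is an infinitely differentiable cdf.*

The value in (b) is less than $1/(6n)$, because $3n<(n+1)(n+2)$. It is at most $1/\{6(n+1)\}$ when $n\ge4$.

**COROLLARY 2.6** *For every $n\ge1$ and $F\in\mathcal F_c$, one has $\mathrm{MISE}_F(\tilde F_2)<\mathrm{MISE}_F(F_n)$. For $n\ge4$, the MISE of $\tilde F_2$ is at most that of the empirical cdf of $n+1$ observations.*

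## 3. Implementation

Put $N=n+2$. To evaluate an estimator at a point $x$ outside the sample, add $x$ to the sample and sort. This gives $y=(y_1<\dots<y_{n+1})$, with $x=y_k$ say. Aggarwal's estimator is $k/N$. We modify the ranks by treating one close pair of points as tied.

Let $\zeta_0,\dots,\zeta_n$ be independent, with a common infinitely differentiable density supported in $[1,2]$. Give the $j$th gap the *key*
$$T_j=\zeta_j(y_{j+1}-y_j),\qquad 1\le j\le n.$$
Let $e_1,\dots,e_{n+1}$ be the unit vectors of $\mathbb R^{n+1}$. Each rule below selects an index $\kappa$ and defines a vector $\Delta(y)$ of rank corrections.

**Rule 1.** Let $\kappa$ minimise $T_j$ over $1\le j\le n$, and set $\Delta=(e_\kappa-e_{\kappa+1})/2$.

**Rule 2.** Let $\bar y$ be the mean of $y$, and put
$$S=\bar y+\zeta_0,\qquad T_0=\frac1{1+|S|},\qquad v=\begin{cases}-e_1,&S<0,\\ e_{n+1},&S>0.\end{cases}$$
Let $\kappa$ minimise $T_j$ over $0\le j\le n$. If $\kappa=0$, set $\Delta=v$. Otherwise set
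$$\Delta=v/3+\tau(e_\kappa-e_{\kappa+1}).$$
Here $\tau=2/3$ if $S<0$ and $\kappa=1$, or if $S>0$ and $\kappa=n$. In all other cases $\tau=1/2$.

Whenever $\kappa\ge1$, the corrected ranks of $y_\kappa$ and $y_{\kappa+1}$ are equal. Using Rule $m$ and averaging over the $\zeta_j$, define
$$\tilde F_m(x)=\frac{k+E_\zeta\Delta_k(y)}N,\qquad m=1,2,\tag{3}$$
and extend to the sample points by continuity. These estimators are not randomised. They need no bandwidth and no knowledge of the smoothness of $F$.

## 4. Numerical comparison

Table 1 lists the three minimax risks relative to the risk of $F_n$. The entries come from the exact formulas and involve no simulation.

*Table 1. Minimax MISE over $\mathcal F_c$, divided by $1/(6n)$.*

| $n$ | All estimators | Continuous estimators | Cdfs, or smooth cdfs |
|---|---|---|---|
| 1 | 0.3333 | 0.5000 | 0.6667 |
| 2 | 0.5000 | 0.6250 | 0.7500 |
| 5 | 0.7143 | 0.7653 | 0.8163 |
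| 10 | 0.8333 | 0.8523 | 0.8712 |
| 30 | 0.9375 | 0.9403 | 0.9432 |
| 100 | 0.9804 | 0.9807 | 0.9810 |

At $n=100$, Wang et al. (2013) reported ratios between $0.973$ and $0.977$ for their default bandwidth at three distributions. The bound $0.981$ holds for $\tilde F_2$ at every continuous distribution.

The estimator $\tilde F_2$ is designed for the worst case, and it rises steeply near the observations. We do not claim for it the gain of order $n^{-4/3}$ that a well-chosen bandwidth gives when $F$ is smooth. Its derivative should not be used as a density estimator.

## Appendix

An interval $[a,b]$ with $a>b$ is empty. For a vector $z$, we write $z^{-i}$ for $z$ with its $i$th entry deleted.

### A.1. Proof of Theorem 2.1

The laws $P_F$, $F\in\mathcal F_\infty$, have the same null sets. A vacuous band covers $F$, so $P_F(\text{vacuous})\le1-\alpha$. Suppose that the inequality is strict for some $F\in\mathcal F_\infty$.

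*Step 1: a family of cdfs that crosses an edge.* By Scheffé's lemma, the inequality stays strict for the shifts $F(\cdot-\mu)$ with small $\mu$. For a given band, the covered shifts form an interval of values of $\mu$, and those in its interior lie strictly between the edges. Also, only countably many shifts meet an edge at an integer. By Fubini's theorem, we can choose a small shift $F_0$ such that almost surely

- $F_0$ meets neither edge at an integer;
- if $F_0$ is covered, then $L<F_0<U$ everywhere.

With positive probability the band covers $F_0$ and is not vacuous. After reflecting the line if necessary, there are a rational $y_0$ and a $\delta>0$ such that
$$\mathcal E_0=\{L<F_0<U\text{ everywhere},\ U(y_0)<1-\delta\}$$
has positive probability.

Take an integer $R>|y_0|$ with $F_0(R)>1-\delta$, and let $J=(-R,R)$. Choose $F_1\in\mathcal F_\infty$ with $F_1=F_0$ outside $J$, $F_1>F_0$ on $J$, and $F_1(y_0)>1-\delta$. For instance, compose $F_0$ with the flow, run for a long time, of a smooth vector field that is positive on $J$ and zero elsewhere. Put $b=F_1-F_0$ and
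$$H_t(y)=F_0(y)+b(y)(t+sy),\qquad0\le t\le1.$$
There is $c>0$ such that $H_t'\ge2c$ on $J$ for all $t$ and all small $s$.

Let $\Omega$ be the event that $L\le F_0\le U$ outside $J$. On $\Omega$ define, for $y\in J$,
$$u(y)=\frac{U(y)-F_0(y)}{b(y)}-sy,\qquad l(y)=\frac{L(y)-F_0(y)}{b(y)}-sy.$$
These functions have the property in (C1) on $J$. They tend to $+\infty$ and $-\infty$, respectively, at both ends of $J$. Let
$$t_+=\min u=u(y_+),\qquad t_-=\max l=l(y_-),$$
where $y_\pm$ are the leftmost extremal points. The band covers $H_t$ if and only if $\Omega$ occurs and $t\in[t_-,t_+]$.

When $s=0$, we have $t_-<0<t_+<1$ on $\mathcal E_0$. Both $t_+$ and $t_-$ are $R$-Lipschitz in $s$. Hence
$$\mathcal E_1=\Omega\cap\{t_-<t_+,\ 0<t_+<1\}$$
has positive probability for all small $s$.

The function $s\mapsto t_+-t_-$ is concave, with supergradient $y_--y_+$. Its zero set is an interval or has at most two points. In the interior of such an interval, $y_+=y_-$ and therefore $u(y_+)=l(y_+)$. By Fubini's theorem we can fix a small $s$ such that, almost surely on $\Omega$,
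$$t_+=t_-\quad\Longrightarrow\quad u(y)=l(y)\text{ for some }y\in J.\tag{A.1}$$
By (C1), there is a constant $M$ such that
$$\mathcal E=\mathcal E_1\cap\Big\{\limsup_{z\to y_+}\frac{|u(z)-u(y_+)|}{|z-y_+|}<M\Big\}$$
has positive probability.

*Step 2: a random ripple.* Choose $\varphi\in C_c^\infty(0,1)$ with $\varphi'\ge-c$ and $\max\varphi'>M$. Let $\theta_k$, $k\in\mathbb Z$, be independent mean-zero variables with values $1$ and $-q$, where $q=c/\max\varphi'$. Let $V$ be uniform on $(0,1)$ and independent of them. Define
$$\xi(z)=\sum_k\theta_k\varphi(z-k-V).$$
This process is stationary, $\xi$ and $\xi'$ are bounded, and $\xi'\ge-c$. Given $V$, its restrictions to the cells $k+V+[0,1)$ are independent and have mean zero. Moreover,
$$E\xi(z)\xi'(z)=0,\qquad r(v):=E\xi'(z)\xi'(z+v)=E\theta_0^2\int\varphi'(a)\varphi'(a+v)\,da.$$
The function $r$ is even, vanishes outside $[-1,1]$ and has integral zero. Thus
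$$\int_0^1r(v)\,dv=0.\tag{A.2}$$
Since $\xi'(z)>M$ with positive probability, the nonnegative stationary process
$$\rho(z)=\max_{|v|\le1}\{\xi(z+v)-\xi(z)-M|v|\}$$
has mean $\rho_0>0$.

For small $\varepsilon>0$, let $H_{t,\varepsilon}(y)=H_t(y)+\varepsilon b(y)\xi(y/\varepsilon)$. Its derivative is $H_t'+\eta$, where
$$\eta(y)=\varepsilon b'(y)\xi(y/\varepsilon)+b(y)\xi'(y/\varepsilon).$$
Since $0\le b\le1$, this derivative is at least $c/2$ on $J$. So $H_{t,\varepsilon}\in\mathcal F_\infty$. It is covered if and only if $\Omega$ occurs and $t\in[t_-^\varepsilon,t_+^\varepsilon]$, where
$$t_+^\varepsilon=\min_J\{u-\varepsilon\xi(\cdot/\varepsilon)\},\qquad t_-^\varepsilon=\max_J\{l-\varepsilon\xi(\cdot/\varepsilon)\}.$$
Note that $t_\pm^\varepsilon-t_\pm=O(\varepsilon)$ uniformly.

Put $\pi(t)=6t(1-t)$ and
$$w_\varepsilon(t)=\pi(t)\prod_{i=1}^n\frac{H_t'(X_i)+\eta(X_i)}{F_0'(X_i)},\qquad 0\le t\le1,$$
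with $w_\varepsilon=0$ elsewhere. Define $w_0$ by omitting $\eta$. The functions $w_\varepsilon$ are uniformly bounded and uniformly Lipschitz on $\mathbb R$, and $w_\varepsilon\ge c'\pi$ on $[0,1]$ for some $c'>0$.

From now on, $E$ refers to a sample from $F_0$, the auxiliary variable and an independent $\xi$. Apply the hypothesis to every $H_t$ and $H_{t,\varepsilon}$, and integrate against $\pi$:
$$E1_\Omega\int_{[t_-^\varepsilon,t_+^\varepsilon]}w_\varepsilon=1-\alpha=E1_\Omega\int_{[t_-,t_+]}w_0.$$
Hence $A(\varepsilon)+B(\varepsilon)=0$, where
$$A(\varepsilon)=\frac1\varepsilon E1_\Omega\int_{[t_-,t_+]}(w_\varepsilon-w_0),\qquad B(\varepsilon)=E1_\Omega\beta_\varepsilon,$$
$$\beta_\varepsilon=\frac1\varepsilon\Big(\int_{[t_-^\varepsilon,t_+^\varepsilon]}w_\varepsilon-\int_{[t_-,t_+]}w_\varepsilon\Big).$$

*Step 3: $\limsup_{\varepsilon\to0}B(\varepsilon)<0$.* The variables $\beta_\varepsilon$ are uniformly bounded. Fix a sample of distinct points and a band in $\Omega$. If $t_+<t_-$, then $\beta_\varepsilon=0$ for small $\varepsilon$. If $t_+=t_-$, then (A.1) gives $t_+^\varepsilon\le t_-^\varepsilon$, and again $\beta_\varepsilon=0$.

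Suppose that $t_-<t_+$. Evaluating at $y_\pm$, and on $\mathcal E$ also at the points $y_++\varepsilon v$ with $|v|\le1$, gives for small $\varepsilon$
$$t_+^\varepsilon\le t_+-\varepsilon(\xi+1_{\mathcal E}\rho)(y_+/\varepsilon),\qquad t_-^\varepsilon\ge t_--\varepsilon\xi(y_-/\varepsilon).$$
Since $w_\varepsilon$ is nonnegative and Lipschitz,
$$\beta_\varepsilon\le-w_\varepsilon(t_+)(\xi+1_{\mathcal E}\rho)(y_+/\varepsilon)+w_\varepsilon(t_-)\xi(y_-/\varepsilon)+O(\varepsilon).\tag{A.3}$$

For fixed $t$ and $y$, we claim that $E_\xi\{w_\varepsilon(t)\xi(y/\varepsilon)\}\to0$. For small $\varepsilon$, distinct points among $X_1/\varepsilon,\dots,X_n/\varepsilon,y/\varepsilon$ lie in different cells. Condition on $V$ and use independence. If $y$ is not an observation, the expectation is zero. If it is, the expectation is a bounded multiple of
$$E_\xi[\{H_t'(y)+\eta(y)\}\xi(y/\varepsilon)]=\varepsilon b'(y)E\xi(0)^2.$$
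This proves the claim. By (A.3) and the reverse Fatou lemma,
$$\limsup_{\varepsilon\to0}B(\varepsilon)\le-c'\rho_0E\{1_{\mathcal E}\pi(t_+)\}<0.$$

*Step 4: $\liminf_{\varepsilon\to0}A(\varepsilon)\le0$.* Expand the product defining $w_\varepsilon$. For a nonempty index set $I$, the factor $E_\xi\prod_{i\in I}\eta(X_i)$ vanishes unless every $X_i$, $i\in I$, lies in $J$ and within $\varepsilon$ of another such point. Singletons therefore contribute nothing. If $|I|\ge3$, at least two different pairs must be close, which has probability $O(\varepsilon^2)$. For pairs in $J$,
$$E_\xi\eta(x)\eta(x')=b(x)b(x')\,r(|x-x'|/\varepsilon)+O(\varepsilon)1\{|x-x'|\le\varepsilon\}.$$
It follows that
$$A(\varepsilon)=\varepsilon^{-1}\sum_{i<j}E\{Z_{ij}\,r(|X_i-X_j|/\varepsilon)\}+O(\varepsilon).$$
Here the $Z_{ij}$ are bounded, do not depend on $\varepsilon$, and vanish unless $X_i,X_j\in J$. The measure $\sum_{i<j}E(Z_{ij};|X_i-X_j|\in\cdot)$ thus has a bounded density $\psi$, and
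$$A(\varepsilon)=\int_0^1\psi(\varepsilon v)r(v)\,dv+O(\varepsilon).$$

A change of variable gives $|\int_0^T\{\psi(e^{-a}v)-\psi(e^{-a})\}\,da|\le2\|\psi\|_\infty|\log v|$. Together with (A.2), this yields
$$\Big|\frac1T\int_0^T\!\!\int_0^1\psi(e^{-a}v)r(v)\,dv\,da\Big|\le\frac{2\|\psi\|_\infty}T\int_0^1|r(v)\log v|\,dv\longrightarrow0$$
as $T\to\infty$. Hence $\liminf A(\varepsilon)\le0$.

Steps 3 and 4 contradict $A=-B$. ∎

### A.2. Proof of Theorem 2.3

Let $a_j$ be independent and uniform on $[2j,2j+1]$, $1\le j\le n+1$. For $0<\delta<1$, let $F$ be the equal mixture of the uniform laws on $[a_j,a_j+\delta]$. Some component supplies no observation; let $j$ be the first. Given the component labels, the sample and the auxiliary variable, $a_j$ is still uniform. Therefore
$$E\{G(a_j+\delta)-G(a_j)\}\le\delta.$$
Since $F$ rises by $1/(n+1)$ on this interval, $E\{1/(n+1)-2D_n(G)\}_+\le\delta$. The law of $D_n(G)$ does not depend on $F$, and $\delta$ is arbitrary. So $2D_n(G)\ge1/(n+1)$ almost surely under every $F\in\mathcal F_c$.

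Apply this to a countable subset of $\mathcal F_\infty$ that is uniformly dense in $\mathcal F_c$. For Lebesgue-almost every sample and almost every auxiliary value, $G$ is then at uniform distance at least $1/\{2(n+1)\}$ from every continuous cdf.

The convolution of $G$ with the uniform law on $[-h,h]$ is a continuous cdf within $\frac12\sup_x\{G(x+h)-G(x)\}$ of $G$. As $h\to0$, this bound tends to half the largest jump of $G$. ∎

### A.3. Proof of Theorem 2.4

We use two published results. Let $W_{(1)}<\dots<W_{(m)}$ be uniform order statistics on $[0,1]$, and let $a,v>0$ with $w=a+v-m>0$. Ford (2008) proved that, uniformly,
$$P\{W_{(j)}\ge(j-a)/v\text{ for all }j\}=1-e^{-2aw/m}+O\{(a+w)/m\}.\tag{A.4}$$
In particular, this probability is at most $C(a+1)(w+1)/m$. For multinomial counts, Mallows (1968) proved that $P(N_j\le a_j\text{ for all }j)\le\prod_jP(N_j\le a_j)$.

Write $d=d_{n,\alpha}$, so that $d\asymp n^{-1/2}$. We may assume that $n$ is large. Constants below depend only on $\alpha$. By reflection, it suffices to bound the probability that $D_n(F_n)\le d$ while $\hat F_{\hat h}(x)-F(x)>d$ for some $x$.

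For those $i\le n$ with $u_i:=(i-1/2)/n-d>0$, let
$$I_i=\{y:u_i<F(y)<u_i+1/(2n)\}.$$
These are disjoint open intervals, each of probability $1/(2n)$. Let $\ell_i$ be their lengths.

On the event in question, $\hat F_{\hat h}(x)>F_n(x)$. So the first order statistic $X_{(i)}$ above $x$ is within $\hat h$ of $x$. The bound on $\hat h$ and the symmetry of $K$ give $\hat F_{\hat h}(x)\le(i-1/2)/n$. Hence
$$F(x)<u_i,\qquad F(X_{(i)})\ge i/n-d=u_i+1/(2n).$$
It follows that $I_i\subset(x,X_{(i)})$ and $\ell_i\le\hat h$. Thus both of the following events occur:

- $\mathcal A_i$: exactly $i-1$ of the $F(X_j)$ lie below $u_i$, and $F(X_{(j)})\ge j/n-d$ for all $j$;
- $\mathcal B_i$: every $I_j$ with $\ell_j\le\ell_i$ contains at most one observation.

The probability that a given $I_j$ contains two or more observations is bounded away from zero. If $\ell_i$ is the $r$th smallest length, Mallows's inequality therefore gives $P(\mathcal B_i)\le e^{-cr}$.

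To bound $P(\mathcal A_i)$, put $k=i-1$, $t=k/n$ and $\sigma=t(1-t)$. Then $1\le k\le n-1$ and $d/2\le t-u_i\le d$. By Stirling's formula, the probability of exactly $k$ values below $u_i$ is at most
$$(n\sigma)^{-1/2}\exp\Big\{-n\int_{u_i}^t\frac{t-v}{v(1-v)}\,dv\Big\}\le(n\sigma)^{-1/2}\exp\Big\{-\frac{nd^2}{8(\sigma+d)}\Big\}.$$
Given this count, the values on the two sides of $u_i$ are independent uniform samples. Apply (A.4) with $(m,a,w)=(k,nd,1/2)$ on the left and $(n-k,1/2,nd)$ on the right. The remaining constraints have conditional probability at most $Cd^2/\sigma$. Hence
$$P(\mathcal A_i)\le Cn^{-3/2}\sigma^{-3/2}e^{-c/(\sigma+d)}\le C'n^{-3/2}.$$
The last step is immediate for $\sigma\ge d$. For $\sigma<d$, it follows from $\sigma\ge1/(2n)$ and $d\asymp n^{-1/2}$.

Finally,
$$\sum_iP(\mathcal A_i\cap\mathcal B_i)\le\sum_{r\ge1}\min(C'n^{-3/2},e^{-cr})=O(n^{-3/2}\log n).\qquad∎$$

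### A.4. Proof of Theorem 2.5: the estimators

*Smoothness.* Let $x$ range over a component of the complement of the sample. Then $\Delta_k$ is a fixed bounded function of $(S,T_1,\dots,T_n)$. The density of this vector is infinitely differentiable jointly in its arguments and $x$, and its support is bounded locally in $x$. So (3) is infinitely differentiable on the component.

When $x$ is close to $X_{(i)}$, on either side, $\kappa=i$ for all values of the $\zeta_j$. In such a neighbourhood, $N\tilde F_1(x)=i+1/2$ and
$$N\tilde F_2(x)=i+\tfrac12-\tfrac16\,1\{i=1\}P_\zeta(S<0)+\tfrac16\,1\{i=n\}P_\zeta(S>0).$$
Both expressions are infinitely differentiable across $X_{(i)}$.

*Monotonicity.* Fix the $\zeta_j$ and let $x=y_k$ increase within a component. The key $T_{k-1}$ increases with slope at least $1$ if $k\ge2$. The key $T_k$ decreases with slope at most $-1$ if $k\le n$. The other gap keys are constant, $S$ increases, and $T_0$ is $1$-Lipschitz. Hence selection of the gap to the right of $x$ persists as $x$ increases, and selection of the gap to its left persists as $x$ decreases.

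This shows that $\Delta_k$ is nondecreasing under Rule 1. It also does so under Rule 2 for $2\le k\le n$, because $\tau$ is nondecreasing in $x$ for the right gap and nonincreasing for the left gap.

For $k=1$, Rule 2 gives the following values of $\Delta_1$.

| | $\kappa=0$ | $\kappa\ge2$ | $\kappa=1$ |
|---|---|---|---|
| $S<0$ | $-1$ | $-1/3$ | $1/3$ |
| $S>0$ | $0$ | $0$ | $1/2$, or $2/3$ if $n=1$ |

The event $\{S<0,\kappa=0\}$ persists as $x$ decreases. The events $\{S>0\}$ and $\{\kappa=1\}$ persist as $x$ increases. So $\Delta_1$ is nondecreasing. The case $k=n+1$ is the mirror image.

For large $|x|$, Rule 2 always selects $\kappa=0$. Thus $\tilde F_2$ equals $0$ far to the left and $1$ far to the right, and it is a cdf.

*A risk identity.* By Jensen's inequality, it suffices to bound the risk of the randomised estimator $(k+\Delta_k)/N$. Regard the point of evaluation as an additional observation, so that $y$ is an ordered sample of size $n+1$. Then
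$$EF(y_k)=\frac kN,\qquad\frac1{n+1}\sum_{k=1}^{n+1}\operatorname{Var}F(y_k)=\frac1{n+1}\sum_{k=1}^{n+1}\frac{k(N-k)}{N^2(N+1)}=\frac1{6N}.\tag{A.5}$$
The risk therefore equals
$$\frac1{6N}+\gamma_nE\sum_k\big[\Delta_k^2+2\Delta_k\{k-NF(y_k)\}\big].$$

Now add one more observation, and let $z_1<\dots<z_N$ be all the points. The rank $i$ of the new point is uniform and independent of $z$, and $y=z^{-i}$. The new point lies below $y_k$ exactly when $i\le k$, an event of conditional probability $F(y_k)$ given $y$. Hence the risk is $1/(6N)+\gamma_nE\Gamma$, where
$$\Gamma=\frac1N\sum_{i=1}^N\sum_{k=1}^{n+1}\big[\Delta_k(z^{-i})^2+2\Delta_k(z^{-i})(k-N1\{i\le k\})\big].\tag{A.6}$$
The multipliers used for the different $z^{-i}$ may be coupled in any way.

*The coupling.* Give the gaps $z_{j+1}-z_j$, $1\le j\le N-1$, independent multipliers, and denote their keys by $T_j$. Use one $\zeta_0$ for all $i$. Deleting an interior point $z_i$ merges gaps $i-1$ and $i$. Give the merged gap the multiplier of its longer part, taking the left part in a tie. Each $z^{-i}$ then has independent multipliers with the right law.

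The merged gap is at least twice its shorter part, and the multipliers lie in $[1,2]$. Its key therefore satisfies
$$T_i^*\ge\max(T_{i-1},T_i).\tag{A.7}$$
Call $i\in\{2,\dots,N-1\}$ a *hit* if the rule applied to $z^{-i}$ selects the merged gap. By (A.7), a hit at $i$ makes $T_{i-1}$ and $T_i$ the two smallest gap keys of $z$. Almost surely, then, there is at most one hit.

The part of the $i$th inner sum in (A.6) that is linear in $\Delta$ takes the following values:
$$\begin{aligned}\Delta&=e_\kappa-e_{\kappa+1}:&&-2+2N1\{i=\kappa+1\},\\ \Delta&=-e_1:&&-2+2N1\{i=1\},\\ \Delta&=e_{n+1}:&&-2+2N1\{i=N\}.\end{aligned}$$
In the first line, $i=\kappa+1$ means exactly that $i$ is a hit.

*Rule 1.* Here $\Gamma=-1/2+\#\{\text{hits}\}\le1/2$. This is the upper bound in (a).

*Rule 2.* Write $\Delta(z^{-i})=\beta_iv+\tau_i(e_\kappa-e_{\kappa+1})$, omitting the second term when $\kappa=0$. Let $S_i$ be the value of $S$ for $z^{-i}$. Then
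$$\Gamma=\frac1N\sum_i\{\|\Delta(z^{-i})\|^2-2\beta_i-2\tau_i\}+\Pi,$$
$$\Pi=2\sum_{i\text{ a hit}}\tau_i+2\beta_11\{S_1<0\}+2\beta_N1\{S_N>0\}.$$
The possible pairs $(\beta_i,\tau_i)$ are $(1,0)$, $(1/3,2/3)$ and $(1/3,1/2)$. The expression in braces is then $-1$, $-13/9$ and $-19/18$, respectively. So $\Gamma\le\Pi-1$, and it remains to show that $\Pi\le2$.

Since $S_1>\dots>S_N$, at most one of the last two terms of $\Pi$ is nonzero. If neither equals $2$, then $\Pi\le4/3+2/3=2$.

Suppose that $S_1<0$ and $\beta_1=1$. Then $1/(1+|S_1|)<T_j$ for $2\le j\le N-1$. For every interior $i$, we have $S_i<S_1<0$, and so
$$\frac1{1+|S_i|}<\frac1{1+|S_1|}<T_i\le T_i^*.$$
There is no hit, and $\Pi=2$. The case $S_N>0$, $\beta_N=1$ is the same, with $T_{i-1}$ in place of $T_i$.

Thus $\Gamma\le1$, which is the upper bound in (b). ∎

### A.5. Proof of Theorem 2.5: the lower bounds

The idea of finding distributions under which a given estimator is nearly invariant is due to Yu and Chow (1991). We implement it with Ramsey's theorem, as Moran, Snir and Manber (1985) did for decision trees. The theorem states that if the $(n+1)$-subsets of $\mathbb N$ are coloured with finitely many colours, then some infinite set has all its $(n+1)$-subsets of one colour.

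Truncate the estimator to $[0,1]$, and average it over the auxiliary variable and over permutations of the sample. This does not increase the risk, and it preserves the constraints in (a) and (b). Denote the result by $G(x;X)$.

For $j\ge1$, define intervals as follows.

- In case (a), $I_j=\theta+(2^{-j},2^{1-j})$, where $\theta$ is uniform on $(0,1)$.
- In case (b), $I_j=(j,j+1)$.

For an $(n+1)$-set $A\subset\mathbb N$, draw a uniform point from each $I_j$, $j\in A$, independently given $\theta$. Sort these points into $y$, and put
$$c_k(A)=E\,G(y_k;y^{-k}),\qquad1\le k\le n+1.$$
The expectation includes $\theta$. Given $\varepsilon>0$, Ramsey's theorem provides an infinite set $H$ and numbers $c_k\in[0,1]$ such that $|c_k(A)-c_k|\le\varepsilon$ for all $A\subset H$ and all $k$.

Let $F$ be the equal mixture of the uniform laws on $m$ intervals with indices in $H$. For an ordered sample $y$ of size $n+1$ from $F$, the $V_k=F(y_k)$ are uniform order statistics, independent of $\theta$. The labels $\lceil mV_k\rceil$ are distinct with probability $1-O(1/m)$. Replace $V_k$ by $\lceil mV_k\rceil/m$, at cost $O(1/m)$, and apply Jensen's inequality given the labels. With (A.5), the risk averaged over $\theta$ is at least
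$$\frac1{n+1}\sum_kE(c_k-V_k)^2-O(\varepsilon+1/m)=\frac1{6N}+\frac1{n+1}\sum_k\Big(c_k-\frac kN\Big)^2-O(\varepsilon+1/m).\tag{A.8}$$
The implied constants depend only on $n$.

*Case (b).* Fix $n$ indices of $A$ and let the remaining one tend to infinity in $H$. Since $G(x;X)\to1$ as $x\to\infty$, dominated convergence gives $c_{n+1}(A)\to1$. Thus $c_{n+1}\ge1-\varepsilon$, and the last sum in (A.8) is at least $N^{-2}-O(\varepsilon)$.

*Case (a).* Fix $n-1$ indices of $A$ and let the other two tend to infinity in $H$. These two produce $y_1$ and $y_2$, which tend to $\theta$. The vector $Y=(\theta,y_3,\dots,y_{n+1})$ has a Lebesgue density. Each of $y^{-1}$ and $y^{-2}$ is obtained from $Y$ by adding a small independent variable to the first coordinate. By continuity of translation in $L^1$, both converge to $Y$ in total variation.

The oscillation of $G(\cdot\,;X)$ within distance $\delta$ of the first coordinate of $X$ is bounded by $1$, and tends to zero as $\delta\to0$. Hence $c_1(A)$ and $c_2(A)$ both converge to $E\,G(\theta;Y)$. It follows that $|c_1-c_2|\le2\varepsilon$, and
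$$\Big(c_1-\frac1N\Big)^2+\Big(c_2-\frac2N\Big)^2\ge\frac1{2N^2}-O(\varepsilon).$$

In both cases, let $m\to\infty$ and then $\varepsilon\to0$ in (A.8). The maximal risk is at least $1/(6N)+\gamma_n/2$ in case (a), and at least $1/(6N)+\gamma_n$ in case (b). Together with Section A.4, this proves Theorem 2.5. ∎
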